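\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator*{\esssup}{ess\,sup}
\title{How Much Can the Record Charge?\\Paywalls, the Dimension of Private Information,\\and Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much can be charged for a record of past decisions if that record, which contains buyers' decisions and no sales figures, is still to reveal the state? In the symmetric binary model, any permanent fee is known to prevent complete learning. We study finite decision problems in which each state has its own correct action and free access leads to complete learning from every initial record. We derive a critical fee. After a finite free trial, any lower fee can be charged forever and learning is complete. Any higher fee prevents complete learning from some arbitrarily accurate initial records. If the task is to identify the state, it does so from every initial record that excludes no state. For signals from a $d$-dimensional exponential family with full support, the critical fee is positive if and only if $d\geq2$. For identification of states in general position, it equals $1-1/d$ times the value of a correct answer. In the Gaussian case of that problem we also find the speed of learning, which is a step function of the fee away from finitely many boundary values. Finally, we use the critical fee to determine, in such identification problems and with a finite price menu, when a patient revenue-maximizing provider produces complete learning.
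\end{abstract}

\section{Introduction}\label{sec:intro}

People who are unsure what to do are the natural customers for a record of what others have done. If the record is sold, and only its customers add to it, then it is written by the unsure. \citet{kl2026} work out the consequence in a symmetric model with two states and two actions. A fee bounded away from zero drives away everyone with strong private evidence. The remaining customers cannot overturn a confident record, which therefore never reveals the state. Their remedies change what is recorded, by adding either buyers' preliminary choices or some decisions of nonbuyers.

This argument treats being unsure and knowing little as the same thing. With two possibilities they are the same, because evidence against one is evidence for the other. Consider instead engineers who must decide which of three components causes a recurring fault, and who can pay to read their colleagues' diagnoses. One engineer has run a test that all but clears the first component and says nothing about the other two. She is thoroughly undecided, so she buys. If the record blames the first component and her test is strong enough, she contradicts it. She pays because of one comparison and contributes to another.

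This paper determines how high a fee such customers can support. We allow any finite decision problem in which different states call for different actions, and we assume that free access would lead to complete learning. Only decisions taken after access are recorded, fees are announced in advance, and sales figures are not published. No symmetry is imposed.

The answer is a critical fee that can be computed from the signals and payoffs (Theorem~\ref{thm:critical}). Take any belief short of certainty that the record might reach, and any action on which customers might then agree. Among those who would reject that action, find the highest willingness to pay for perfect information. The critical fee is the infimum of these amounts. Any lower fee can be charged forever after a finite free trial, and the record still learns the state with probability one. Any higher fee prevents complete learning from some arbitrarily accurate initial records. When the task is to identify the state, the converse holds for every initial record that excludes no state, and no free trial can help.

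Whether the critical fee is positive depends on the dimension of private information. Suppose signals come from a $d$-dimensional exponential family with full support, for instance a point of $\R^d$ observed with Gaussian noise. If $d=1$, the critical fee is zero however many states there are. If $d\geq2$, it is positive for all payoffs in our class. If a correct identification is worth one and the states are in general position, it is exactly
\[
 1-\frac1d ,
\]
whatever the prior, the number of states and the precision of the signals (Theorem~\ref{thm:dimension}). The binary impossibility is the case $d=1$. With ten alternatives and a separate Gaussian signal about each, nobody would pay more than $9/10$ even for the truth, yet any fee below $8/9$ is compatible with complete learning.

A lower fee still affects speed. In the Gaussian identification problem, when learning is complete, the record's error after $n$ periods is $\exp\{-(\gamma+o(1))\sqrt{2\log n}\}$ for an explicit geometric constant $\gamma$ (Theorem~\ref{thm:speed}). This constant is a step function of the long-run fee. It can change only at the fees $0,\frac12,\frac23,\dots,1-\frac1d$, and the theorem leaves out the positive fees in this list.

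The critical fee also tells us what a forward-looking provider does. Suppose the provider commits to fees from a finite menu that includes zero, and that the menu contains a unique best price for perfect information. In the identification problem above, or with several binary questions sold together, a sufficiently patient provider produces complete learning if that price is below the critical fee. If it is above, no degree of patience does so (Theorem~\ref{thm:provider}).

\subsection{Relation to the literature}

The closest paper is \citet{kl2026}. The link between access and contribution, the founder benchmark and the binary impossibility are theirs. They study prescribed and myopic fees and leave forward-looking pricing aside. In \citet{song2016}, strong private signals also discourage costly observation, but those who do not observe remain visible to others. \citet{ks2026} study a seller who already knows the state and whose information leaks through buyers' public actions. Here the buyers themselves produce the information that is sold.

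With free access, the martingale analysis and the overturning principle come from \citet{smith2000}. \citet{amf2021} and \citet{kllr2024} treat many states. The latter show that learning from every prior amounts to the absence of inadequate stationary beliefs, and they stress that what matters is an individual's ability to displace a wrong action. We build on that insight and ask what such an individual is willing to pay. The additional difficulty is that the contributing population depends on the quality of the record it produces. Our strong converse adapts the pairwise condition of \citet[Theorem~3]{amf2021} and the Borel--Cantelli argument of \citet{chen2026} to this selected population. Lemma~\ref{lem:gain} is a reweighted form of the improvement principle of \citet{bf2004} and \citet{adlo2011}.

\citet{hmt2018} find the almost-sure growth of the public log odds with two states, Gaussian signals and free access. Our constant agrees with theirs in that case. The contribution of Theorem~\ref{thm:speed} is to treat many states, where dissent toward one state also affects beliefs about the others, together with selection by a fee. Finally, \citet{bb1999} show that bundling information goods concentrates valuations. We use that effect in Section~\ref{sec:provider}, but bundling here also changes what the product eventually contains.

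Section~\ref{sec:model} sets out the model and a benchmark. Section~\ref{sec:critical} derives the critical fee. Section~\ref{sec:dimension} relates it to dimension and obtains the speed of learning. Section~\ref{sec:provider} studies the provider, and Section~\ref{sec:conclusion} closes with the limits of the analysis. All proofs are in the appendix.

\section{The environment and a benchmark with several questions}\label{sec:model}

\subsection{Decisions, signals and the record}

The state $\theta$ lies in a finite set $\Theta$ with $m\geq2$ elements and has a full-support prior $\pi$. An individual chooses an action $a$ from a finite set and bears the loss $r(a,\theta)\geq0$, plus any fee paid. Each state has exactly one action $a_\theta$ with zero loss, and these actions are distinct. Write $\underline r$ for the smallest positive loss and $\bar r$ for the largest. In the \emph{identification problem}, the actions are the states and $r(a,\theta)=\ind\{a\ne\theta\}$.

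Private signals are independent conditional on the state. Their distributions $F_\theta$ have strictly positive densities $f_\theta$ with respect to a common measure $dx$, so they share the same null sets. Let $F=\sum_\theta\pi_\theta F_\theta$, and let $p(x)$ be the belief induced by the prior and the signal $x$. The value of perfect information to someone with that signal is
\begin{equation}
 \rho(x)=\min_a\sum_\theta p_\theta(x)r(a,\theta).
 \label{eq:rho}
\end{equation}
In the identification problem, $\rho(x)=1-\max_\theta p_\theta(x)$.

The initial record $\HH_0$ is any experiment that is independent of the signals conditional on the state. Let $\HH_n$ be the record in period $n$, let $\mu_n$ be the belief it induces, and let
\[
 e_n=\E\big[1-\max_\theta\mu_n(\theta)\big]
\]
be its error. The initial record \emph{excludes no state} if $\mu_0$ has full support almost surely. An empty record qualifies. Learning is \emph{complete} if $\mu_n(\theta)\to1$ almost surely in every state $\theta$. Since $\mu_n$ is a martingale of conditional probabilities, this is equivalent to $e_n\to0$.

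A \emph{tariff} is a sequence of fees $c_n\geq0$ that is announced in advance and takes finitely many distinct values. In period $n$ a continuum of individuals arrives. Each sees a private signal, decides whether to pay $c_n$ to read $\HH_n$, and then acts. If the set of buyers has positive measure, the action of one randomly drawn buyer is appended to the record. Otherwise nothing is appended. The number of buyers is not disclosed.

When the probability of buying is the same in every state, sales figures carry no information. As long as there is demand, the record then has the same law as in \citet{kl2026}, where individuals arrive one at a time and every buyer is recorded. This is the case in the symmetric examples of Sections~\ref{sec:bundle} and~\ref{sec:example}. The cohort formulation extends their recording rule to asymmetric environments without letting nonbuyers be counted.

\subsection{Entry and the value of access}

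A buyer with signal $x$ who finds the belief $\mu$ in the record minimizes
\[
 \ell(a;\mu,x)=\sum_\theta\mu(\theta)f_\theta(x)r(a,\theta).
\]
If some action is optimal for almost all buyers, they all take the same such action. Other ties are broken by a fixed order. Before purchase, access is worth
\begin{equation}
 V_n(x)=\rho(x)-\E\Big[\min_a\sum_\theta\frac{\mu_n(\theta)}{\pi_\theta}\,p_\theta(x)r(a,\theta)\Big],
 \label{eq:value}
\end{equation}
where the expectation uses the unconditional law of the record. Indifferent individuals buy. The set of buyers and its probability in state $\theta$ are therefore
\[
 E_n=\{x:V_n(x)\geq c_n\},\qquad D_{\theta,n}=F_\theta(E_n).
\]
Both are deterministic. The recorded buyer's signal has density $f_\theta/D_{\theta,n}$ on $E_n$, and readers take this selection into account.

\begin{lemma}\label{lem:value}
Let $K=\bar r/\min_\theta\pi_\theta$. Then $0\leq V_n\leq V_{n+1}$, $e_{n+1}\leq e_n$, and
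\begin{equation}
 e_n\,\underline r\min_\theta p_\theta(x)\ \leq\ \rho(x)-V_n(x)\ \leq\ Ke_n .
 \label{eq:sandwich}
\end{equation}
For each tariff and initial record there is $\underline D>0$ such that $D_{\theta,n}\geq\underline D$ in every state and every period with positive demand.
\end{lemma}

\subsection{Why a second question matters}\label{sec:bundle}

Put $Q$ independent binary questions behind one paywall. The state is uniform on $\{-1,+1\}^Q$, and the loss is the number of wrong answers. On question $j$, an individual observes a log-likelihood ratio $x_j$. Its densities are continuous and positive on $\R$ and satisfy $f_+(x)=e^xf_-(x)=f_-(-x)$. The initial record contains one recommendation on each question, correct with probability $\alpha\in(1/2,1)$ in either state. Signals and recommendations are independent across questions.

\begin{proposition}\label{prop:bundle}
Let the fee be a constant $c>0$. If $c<(Q-1)(\alpha-\frac12)$, learning is complete. If $c\geq(Q-1)(\alpha-\frac12)$, almost every buyer copies all the founding recommendations and $\mu_n=\mu_0$ for every $n$.
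\end{proposition}

For $Q=1$ this is the copying result of \citet{kl2026}. Thus two questions sold separately, at any positive fees, remain forever where their founders left them. Sold together at a fee below $\alpha-\frac12$, both are eventually answered with certainty. The threshold is the most that someone will pay who needs no help on one question. Such a person can correct the record on that question, and buys for the sake of the others.

\section{The critical fee}\label{sec:critical}

\subsection{What dissenters will pay}

Call a belief \emph{unresolved} if it gives positive probability to at least two states. For a belief $\mu$ and an action $a$, the set of dissenters is
\[
 B(\mu,a)=\{x:\ell(a;\mu,x)>\min_{a'}\ell(a';\mu,x)\}.
\]
We maintain the following condition:
\begin{equation}
 F(B(\mu,a))>0\quad\text{for every unresolved $\mu$ and every $a$.}
 \tag{F}\label{eq:free}
\end{equation}
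In our setting this is the condition of \citet[Theorem~1]{kllr2024} for learning under free access from every prior. If it fails, there is an unresolved belief at which the record stops whatever the fee.

For a willingness to pay $W(x)$, define
\begin{equation}
 \kappa(W)=\inf_{\mu\text{ unresolved}}\ \min_a\ \esssup_{x\in B(\mu,a)}W(x),
 \qquad c^*=\kappa(\rho).
 \label{eq:critical}
\end{equation}
We call $c^*$ the \emph{critical fee}. It does not depend on the initial record or on the tariff. A second quantity involves only pairs of states:
\begin{equation}
 \bar c=\min_{\theta\ne j}\ \lim_{M\to\infty}\ \esssup\{\rho(x):f_j(x)>Mf_\theta(x)\}.
 \label{eq:pair}
\end{equation}
For each ordered pair, it asks how much uncertainty can remain for someone whose evidence overwhelmingly favors one of the two states over the other.

\subsection{Learning below and above the critical fee}

\begin{theorem}\label{thm:critical}
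Suppose \eqref{eq:free} holds.
\begin{enumerate}
\item[(a)] Learning is complete if $c_n=0$ infinitely often, or if for some $N$ we have $c_n<\kappa(V_N)$ infinitely often. Moreover, $\kappa(V_N)\geq c^*-Ke_N$. Hence, for every $c<c^*$ and every initial record, a long enough finite free trial followed by fees of at most $c$ gives complete learning. No trial is needed if $Ke_0<c^*-c$.
\item[(b)] For every $c>c^*$ there are initial records with arbitrarily small error from which no tariff with all fees at least $c$ gives complete learning.
\item[(c)] We have $c^*\leq\bar c$. If the initial record excludes no state and $c_n>\bar c$ for all large $n$, then there is a state in which the record almost surely fails to converge to the truth.
\item[(d)] In the identification problem, $c^*=\bar c$.
\end{enumerate}
\end{theorem}

The record can settle only at a belief where no paying customer dissents. Which dissenters pay depends on the quality of the record, and that quality depends on who paid earlier. Inequality~\eqref{eq:sandwich} breaks this circle. Once the record is accurate on average, everyone values it at nearly $\rho(x)$, uniformly over signals. Because its contents are hidden before purchase, this remains true in the rare histories where the record is confidently wrong. Those histories keep attracting the customers who can correct them.

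Parts (a) and (b) show that $c^*$ is the exact threshold for learning from all sufficiently accurate initial records. Whenever $c^*=\bar c$, part (c) gives more. For every initial record that excludes no state, $c^*$ is then the supremum of the long-run fees compatible with complete learning. By part (d), this holds in every identification problem satisfying \eqref{eq:free}. It also holds for the bundle of Section~\ref{sec:bundle}, where
\begin{equation}
 c^*=\bar c=\frac{Q-1}{2}.
 \label{eq:bundlefee}
\end{equation}

The free trial cannot in general be omitted. In the bundle, take a fee between $(Q-1)(\alpha-\frac12)$ and $(Q-1)/2$. Charged from the start, it leaves the founding information unchanged forever. Charged after a long enough trial, it yields complete learning.

\section{The dimension of private information}\label{sec:dimension}

\subsection{How much the record can charge}

Let the states be distinct points of $\R^d$ that do not all lie in one hyperplane. Suppose signals have Lebesgue densities
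\begin{equation}
 f_\theta(x)=g(x)\exp\{\theta\cdot x-\psi(\theta)\},\qquad g>0\text{ on }\R^d .
 \label{eq:family}
\end{equation}
The vector of log-likelihood ratios then ranges over an affine space of dimension $d$. Gaussian signals $X=\theta+Z$, with $Z$ standard normal, are the leading example. The unbounded signals of \citet{kl2026} have this form with $d=1$ and $\Theta=\{-\frac12,\frac12\}$. The states are in \emph{general position} if no hyperplane contains more than $d$ of them.

\begin{theorem}\label{thm:dimension}
Signals of the form \eqref{eq:family} satisfy \eqref{eq:free}, and the following statements hold for every full-support prior.
\begin{enumerate}
\item[(a)] For every loss function allowed in Section~\ref{sec:model}, $c^*=\bar c=0$ if $d=1$, and $c^*>0$ if $d\geq2$.
\item[(b)] In the identification problem with states in general position,
\[
 c^*=\bar c=1-\frac1d .
\]
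\item[(c)] In the setting of (b), let $d\geq2$ and suppose the initial record has different distributions in any two states. Then every sufficiently small constant positive fee gives complete learning without a free trial.
\end{enumerate}
\end{theorem}

To see the geometry, consider the convex hull of the states. A very strong signal in direction $v$ eliminates every state except those on the face that maximizes $v\cdot\theta$. In one dimension that face is an endpoint, so strong evidence leaves nothing to pay for. In higher dimensions the face can be a facet, which in general position contains exactly $d$ states. An individual can be evenly divided among them and will then pay up to $1-1/d$. Facets point in enough directions to supply dissent against every consensus. No face contains more states, so at any higher fee the signals of all buyers are bounded.

\subsection{The speed of learning behind a paywall}

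Now take Gaussian signals. For $1\leq k\leq d$, let $\mathcal N_k$ be the set of unit vectors $v$ for which at least $k$ states maximize $v\cdot\theta$. Define
\begin{equation}
 h_k(z)=\max_{v\in\mathcal N_k}v\cdot z,\qquad
 \gamma_k=\min_{\theta\ne j}h_k(j-\theta),
 \label{eq:gamma}
\end{equation}
where $\theta$ and $j$ range over states. Then $\gamma_1\geq\dots\geq\gamma_d>0$, and $\gamma_1$ is the smallest distance between two states.

\begin{theorem}\label{thm:speed}
Consider the identification problem with signals $X=\theta+Z$, states in general position, and an initial record that excludes no state. Suppose the fee equals $c$ from some date on. Assume either that $c=0$, and set $k=1$, or that
\[
 1-\frac1{k-1}<c<1-\frac1k\quad\text{for some }k\in\{2,\dots,d\}.
\]
If learning is complete, as it is after a long enough free trial, then
\begin{equation}
 e_n=\exp\big\{-(\gamma_k+o(1))\sqrt{2\log n}\big\}.
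 \label{eq:rate}
\end{equation}
\end{theorem}

The strongest of $n$ recorded signals has length about $\sqrt{2\log n}$. At the stated fee, someone with such a signal buys only if at least $k$ states remain in contention, which confines the signal's direction to a small neighborhood of $\mathcal N_k$. The strongest evidence that a customer brings for $j$ against $\theta$ is therefore about $h_k(j-\theta)\sqrt{2\log n}$, and the weakest pair governs the error.

This last step needs an argument, because pairs cannot be treated separately. The absence of dissent toward one state is also evidence against other states, and can eliminate them faster. The proof shows that dissent toward the quickly eliminated states has only a bounded cumulative effect on the log odds of the slowest ones.

\subsection{A worked comparison}\label{sec:example}

Suppose there are $m$ equally likely alternatives and the record starts empty. Each individual observes a score $X_j=\lambda\ind\{\theta=j\}+Z_j$ for every alternative, where $\lambda>0$ and the $Z_j$ are independent standard normals. The sum of the scores is uninformative. After it is removed, the states form a regular simplex with $d=m-1$, and
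\begin{equation}
 c^*=\frac{m-2}{m-1},\qquad \gamma_k=\lambda\sqrt{1+\frac1k}.
 \label{eq:simplex}
\end{equation}

\begin{table}[htbp]
\centering\small
\caption{Four alternatives, after a long enough free trial}
\begin{tabular}{lcc}
\toprule
Long-run fee & Complete learning & $\gamma_k/\lambda$\\
\midrule
$c=0$ & Yes & $1.414$\\
$0<c<1/2$ & Yes & $1.225$\\
$1/2<c<2/3$ & Yes & $1.155$\\
$c>2/3$ & No & --\\
\bottomrule
\end{tabular}
\label{tab:speed}
\end{table}

Table~\ref{tab:speed} reports the case $m=4$. An arbitrarily small fee lowers the constant by about thirteen percent, since it removes individuals who are nearly sure of one alternative. Raising the fee to almost one half has no further effect on the constant. Just below the critical fee, the constant is still more than four fifths of its free-access value. Just above it, the error no longer tends to zero.

\section{A forward-looking provider}\label{sec:provider}

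Let the provider commit to a tariff with values in a finite menu $\mathcal C$ that contains zero. The objective is discounted expected revenue,
\[
 (1-\delta)\sum_{n\geq0}\delta^n c_nF(E_n),\qquad 0<\delta<1 .
\]
An optimal tariff exists, because this function is continuous on the compact space of sequences in $\mathcal C$. A seller of perfect information would earn $R(c)=cF(\rho\geq c)$ per period. Assume that $R$ has a unique maximizer $c^M>0$ on $\mathcal C$.

\begin{theorem}\label{thm:provider}
Consider either the bundle of Section~\ref{sec:bundle}, or the environment of Theorem~\ref{thm:dimension}(b) with an initial record that excludes no state.
\begin{enumerate}
\item[(a)] If $c^M<c^*$, there is $\delta_0<1$ such that, for $\delta>\delta_0$, every optimal tariff gives complete learning and eventually charges $c^M$.
\item[(b)] If $c^M>c^*$, no optimal tariff gives complete learning, whatever the discount factor.
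\end{enumerate}
\end{theorem}

The provider could always secure complete learning by offering infinitely many free periods. But once the record is nearly perfect, each such period sacrifices a fixed amount of revenue for a vanishing gain. Discounts therefore end, and learning can be completed only at the price the provider wants to charge anyway.

Both cases occur. A single binary question has $c^*=0$ and falls under (b). So does the example of Section~\ref{sec:example} when $\lambda$ is small and the menu contains a fee strictly between $c^*$ and $1-1/m$, because $\rho(X)$ then concentrates near $1-1/m$.

Large bundles fall under (a). Let the menu consist of the multiples of a fixed unit up to $Q/2$. The value $\rho(X)$ is a sum of $Q$ independent, identically distributed bounded terms with mean below $1/2$. By Hoeffding's inequality, it reaches $(Q-1)/2$ with exponentially small probability. Revenue from fees of at least $c^*$ thus tends to zero, while revenue from the smallest positive fee does not. Hence $c^M<c^*$ for large $Q$. A patient provider who sells enough questions together answers all of them, although a separate provider for each question would answer none.

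\section{Conclusion}\label{sec:conclusion}

A paywall selects customers who are undecided. It prevents complete learning when the undecided have no decisive evidence to offer, as happens with one-dimensional signals. With richer signals, a person can hold overwhelming evidence on one comparison and still pay for help with another. The critical fee measures how much can be collected from such people. Below it, a record of ordinary post-access decisions reveals the state once a finite free trial has made it accurate enough.

We have not settled fees exactly equal to $c^*$, or the speed of learning at the positive boundary fees of Theorem~\ref{thm:speed}. For general losses, Theorem~\ref{thm:critical} does not determine the outcome from a given initial record at fees between $c^*$ and $\bar c$. Finally, in asymmetric environments sales figures would themselves be informative, and our results do not cover a provider who publishes them.

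\appendix
\section{Proofs and additional calculations}

\subsection{The value of access and two facts about the record}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
The law of $\HH_n$ in state $\theta$ has density $\mu_n(\theta)/\pi_\theta$ with respect to its unconditional law, which gives \eqref{eq:value}. The minimum in \eqref{eq:value} and the function $1-\max_\theta\mu(\theta)$ are concave in $\mu$. Since $\mu_n$ is a martingale with mean $\pi$, Jensen's inequality gives $0\leq V_n\leq V_{n+1}$ and $e_{n+1}\leq e_n$.

For the upper bound in \eqref{eq:sandwich}, use the action that is correct in the most likely state under $\mu_n$. For the lower bound, note that any action is correct in at most one state and that $\pi_\theta\leq1$. Finally, for each of the finitely many fee values $c$, the sets $\{V_n\geq c\}$ increase with $n$. The first period with that fee and positive demand bounds demand from below in all later periods with that fee.
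\end{proof}

For a set $E$ of signals, define
\[
 \Phi_E(\mu)=\min_a\sum_\theta\mu(\theta)F_\theta(E)r(a,\theta),\qquad
 G(\mu,E)=\Phi_E(\mu)-\int_E\min_{a'}\ell(a';\mu,x)\,dx .
\]
Equivalently, $G(\mu,E)=\min_a\int_E[\ell(a;\mu,x)-\min_{a'}\ell(a';\mu,x)]\,dx$. Thus $G$ is nonnegative, continuous in $\mu$ and nondecreasing in $E$. It is positive exactly when $E\cap B(\mu,a)$ is nonnull for every $a$.

\begin{lemma}\label{lem:gain}
In every period, $G(\mu_n,E_n)\leq\Phi_{E_n}(\mu_n)-\E[\Phi_{E_n}(\mu_{n+1})\mid\HH_n]$.
\end{lemma}

\begin{proof}
Without demand both sides vanish. Otherwise, let $A_n$ be the recorded action. The quantity $\Phi_{E_n}(\mu_{n+1})$ is the least expected value of $D_{\theta,n}r(a,\theta)$ given $\HH_{n+1}$, and $A_n$ is a feasible choice. Hence
\[
 \E[\Phi_{E_n}(\mu_{n+1})\mid\HH_n]\leq\E[D_{\theta,n}r(A_n,\theta)\mid\HH_n]
 =\int_{E_n}\min_{a'}\ell(a';\mu_n,x)\,dx .
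\]
The equality holds because the weight $D_{\theta,n}$ cancels the denominator of the recorded buyer's density.
\end{proof}

Fix a state $\theta$. Let $B_n\subset E_n$ be the set of buyers who, given $\HH_n$, choose an action other than $a_\theta$. Put
\[
 q_{i,n}=F_i(B_n)/D_{i,n},\qquad L_n^j=\log[\mu_n(\theta)/\mu_n(j)],
\]
with $q_{i,n}=0$ in periods without demand.

\begin{lemma}\label{lem:herd}
Suppose the initial record excludes no state. In state $\theta$, the following holds almost surely. Every $L_n^j$ is finite. If $\mu_n(\theta)\to1$, then $\sum_nq_{\theta,n}<\infty$ and, for all large $n$,
\begin{equation}
 L_{n+1}^j-L_n^j=\log(1-q_{\theta,n})-\log(1-q_{j,n}).
 \label{eq:increment}
\end{equation}
\end{lemma}

\begin{proof}
An action that has positive probability in one state has positive probability in all states, so log odds stay finite. Suppose the recorded action is $a\ne a_\theta$, and let $S$ be the set of buyers who choose it. Then $\mu_{n+1}(i)$ is proportional to $\mu_n(i)F_i(S)/D_{i,n}$. Integrating $\ell(a;\mu_n,x)\leq\ell(a_\theta;\mu_n,x)$ over $S$ gives
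\[
 \sum_i\mu_{n+1}(i)D_{i,n}r(a,i)\leq\sum_i\mu_{n+1}(i)D_{i,n}r(a_\theta,i).
\]
It follows that $\underline D\,\underline r\,\mu_{n+1}(\theta)\leq\bar r[1-\mu_{n+1}(\theta)]$. If $\mu_n(\theta)\to1$, this can happen only finitely often, and Bayes' rule then gives \eqref{eq:increment}. By L\'evy's conditional Borel--Cantelli lemma, almost surely, only finitely many events in an adapted sequence occur if and only if their conditional probabilities have a finite sum. Here those probabilities are the $q_{\theta,n}$.
\end{proof}

\subsection{The critical fee and the bundle}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
(a) If $c_n=0$ infinitely often, let $E$ be the whole signal space. In the other case, some value $c'<\kappa(V_N)$ is charged infinitely often, and we let $E=\{V_N>c'\}$. In both cases $E\subset E_n$ for infinitely many $n$. By \eqref{eq:free} or \eqref{eq:critical}, respectively, $G(\mu,E)>0$ for every unresolved $\mu$.

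The bounded martingale $\mu_n$ converges almost surely and in mean to some $\mu_\infty$. Along the periods with $E\subset E_n$, Lemma~\ref{lem:gain} gives
\[
 \E\,G(\mu_n,E)\leq\E\,G(\mu_n,E_n)\leq\bar r\,\E\|\mu_{n+1}-\mu_n\|_1\longrightarrow0 .
\]
Bounded convergence yields $G(\mu_\infty,E)=0$ almost surely. So $\mu_\infty$ is almost surely a point mass and $e_n\to0$.

The inequality $\kappa(V_N)\geq c^*-Ke_N$ follows from \eqref{eq:sandwich}. We have just shown that $e_N\to0$ under free access. It suffices to end the trial at any $N$ with $Ke_N<c^*-c$.

(b) Choose an unresolved $\mu^\circ$ and an action $a$ such that the essential supremum of $\rho$ on $B(\mu^\circ,a)$ is below $c$. Every buyer has $\rho\geq V_n\geq c$, so $a$ is optimal at $\mu^\circ$ for almost all buyers. They take the same action, and the belief never leaves $\mu^\circ$. For $0<t\leq\min_\theta\pi_\theta$, let the initial record show a fixed message with probability $t\mu^\circ(\theta)/\pi_\theta$ in state $\theta$, and reveal the state otherwise. Then $e_0\leq t$, and $\mu_0=\mu^\circ$ with probability $t$.

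(c) Fix $\theta\ne j$ and $M>0$. Let $\mu$ be supported on these two states, with $\mu(j)/\mu(\theta)=\underline r/(\bar rM)$. Then $a_\theta$ is optimal whenever $f_j\leq Mf_\theta$, so $B(\mu,a_\theta)\subset\{f_j>Mf_\theta\}$. This shows that the sets in \eqref{eq:pair} are nonnull and that $c^*\leq\bar c$.

Because the tariff takes finitely many values, there is $c>\bar c$ with $c_n\geq c$ for all large $n$. By \eqref{eq:pair}, there are $\theta\ne j$ and $M$ such that $f_j\leq Mf_\theta$ almost everywhere on $\{\rho\geq c\}$. This set contains $E_n$ for large $n$, so $q_{j,n}\leq(M/\underline D)q_{\theta,n}$. Suppose that in state $\theta$ the event $\mu_n(\theta)\to1$ has positive probability. Almost surely on this event, Lemma~\ref{lem:herd} makes both sequences summable. By \eqref{eq:increment}, $L_n^j$ then has a finite limit, which contradicts $\mu_n(\theta)\to1$.

(d) Given an unresolved $\mu$ and an action $a$, choose $j\ne a$ with $\mu(j)>0$. For all large $M$, the set $B(\mu,a)$ contains $\{f_j>Mf_a\}$. Hence $c^*\geq\bar c$.
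\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bundle} and of \eqref{eq:bundlefee}]
Write $\sigma(t)=(1+e^{-t})^{-1}$. On question $j$, the private signal has accuracy $\sigma(|x_j|)$. After reading the initial record, the individual follows whichever of the signal and the founder is more accurate. Therefore
\[
 V_0(x)=\sum_j[\alpha-\sigma(|x_j|)]_+,\qquad \rho(x)=\sum_j[1-\sigma(|x_j|)].
\]
Suppose $c\geq(Q-1)(\alpha-\frac12)$. Each term of $V_0$ is almost surely below $\alpha-\frac12$, and $c>0$, so all terms are positive for almost every buyer. These buyers copy every founder. Hence $\mu_1=\mu_0$ and $V_1=V_0$, and induction proves the second claim.

Now take an unresolved $\mu$ and an action $a$. Some state $\theta$ in the support of $\mu$ has $\theta_j\ne a_j$ for some $j$. Fix $\eta>0$, and consider signals with $|x_i|<\eta$ for all $i\ne j$ and with $\theta_jx_j$ sufficiently large. They make $\theta_j$ the more likely answer to question $j$, so they form a nonnull subset of $B(\mu,a)$. This proves \eqref{eq:free}. Letting $\eta\to0$ gives $\kappa(V_0)\geq(Q-1)(\alpha-\frac12)$ and $c^*\geq(Q-1)/2$. Theorem~\ref{thm:critical}(a) proves the first claim.

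For two states that differ only in coordinate $j$, a large likelihood ratio forces $|x_j|$ to be large. Thus $\bar c\leq(Q-1)/2$, and \eqref{eq:bundlefee} follows from $c^*\leq\bar c$.
\end{proof}

\subsection{Dimension}

Let $P$ be the convex hull of $\Theta$. We use three elementary facts about the family \eqref{eq:family}. The last two concern identification with states in general position.
\begin{enumerate}
\item[(G1)] For every $z\ne0$, some facet of $P$ has an outer normal $v$ with $v\cdot z>0$. Otherwise $P$ would contain a ray in direction $z$.
\item[(G2)] Suppose $|x_t|\to\infty$, $x_t/|x_t|\to v$, and exactly $l$ states maximize $v\cdot\theta$. The private probability of every other state tends to zero, so $\limsup\rho(x_t)\leq1-1/l$. General position gives $l\leq d$.
\item[(G3)] Suppose exactly $l$ states maximize $v\cdot\theta$, where $v\neq0$. They lie in a facet, and every facet contains exactly $d$ states, which are affinely independent. The linear equations that equate $\log\pi_\theta-\psi(\theta)+\theta\cdot y$ across the $l$ states therefore have a solution $y$. As $t\to\infty$, $p(y+tv)$ tends to the uniform belief on these states, and $\rho(y+tv)\to1-1/l$.
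\end{enumerate}
Under \eqref{eq:family}, the sets $B(\mu,a)$ and $\{f_j>Mf_\theta\}$ are open, and $\rho$ and $V_0$ are continuous. The essential suprema in \eqref{eq:critical} and \eqref{eq:pair} are thus ordinary suprema.

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
(a) Choose $M>0$ with $\underline r e^M>(m-1)\bar r$. If one state is at least $e^M$ times as likely as each other state, its correct action is uniquely optimal. Choose $w\in\R^d$ with $|w\cdot(i-j)|\geq1$ for all distinct states $i,j$.

Fix an unresolved $\mu$ with support $S$, and an action $a$. Since $a$ is correct in at most one state, there is $\theta\in S$ such that $a$ is incorrect throughout $S\setminus\{\theta\}$. By (G1), there is a facet normal $v$ for which $\theta$ does not maximize $v\cdot i$ over $i\in S$.

At the signal $x=sw+tv$, the log posterior weight of $i\in S$ is, up to a common term,
\[
 z_i(s)+t\,v\cdot i,\qquad z_i(s)=\log\mu(i)-\psi(i)+s\,w\cdot i .
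\]
For each pair of states, $|z_i(s)-z_j(s)|\leq M$ holds only on an interval of length at most $2M$. These intervals have total length below $m^2M$. So some $s\in[0,m^2M]$ makes all the pairwise gaps larger than $M$. Fix this $s$. Among the maximizers of $v\cdot i$ over $S$, let $j$ have the largest $z_j(s)$. For all large $t$, its log weight exceeds every other by more than $M$. Since $j\ne\theta$, we have $sw+tv\in B(\mu,a)$. This proves \eqref{eq:free} for every $d$.

As $t\to\infty$, the private belief $p(sw+tv)$ converges to a belief on the states of the facet, with weights proportional to $\pi_i\exp\{s\,w\cdot i-\psi(i)\}$. Because $s\in[0,m^2M]$, each of these probabilities is at least some $\beta>0$ that does not depend on $\mu$ or $a$. If $d\geq2$, the facet contains at least two states, and any action is incorrect in one of them. Hence $c^*\geq\beta\underline r>0$.

If $d=1$, the private belief tends to certainty about an endpoint as $x\to\pm\infty$, so $\rho(x)\to0$. A large likelihood ratio requires a large $|x|$. Thus $\bar c=0$, and $c^*=0$ as well.

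(b) A large likelihood ratio again requires a large $|x|$, so (G2) gives $\bar c\leq1-1/d$. For $\theta\ne j$, (G1) gives a facet normal $v$ with $v\cdot(j-\theta)>0$. Along the ray supplied by (G3), $f_j/f_\theta\to\infty$ and $\rho\to1-1/d$. Hence $\bar c=1-1/d$, and Theorem~\ref{thm:critical}(d) applies.

(c) By \eqref{eq:value}, $V_0$ is a continuous function of the private belief on the closed simplex. At the uniform belief on the set $T$ of states in a facet, it equals
\[
 \frac1d\Big(\E\Big[\max_{i\in T}\frac{\mu_0(i)}{\pi_i}\Big]-1\Big).
\]
This is positive, because the $d\geq2$ ratios each have mean one and are not almost surely equal. Given an unresolved $\mu$ and an action $a$, choose $j\ne a$ with $\mu(j)>0$. The ray used in (b) for the pair $(a,j)$ eventually lies in $B(\mu,a)$. So $\kappa(V_0)$ is at least the smallest of these finitely many positive values, and Theorem~\ref{thm:critical}(a) applies with $N=0$.
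\end{proof}

\subsection{The speed of learning}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Write $h=h_k$, $\gamma=\gamma_k$ and $b_n=\sqrt{2\log n}$. The set $\mathcal N_k$ is compact and contains every unit facet normal, so $\gamma>0$ by (G1). The letter $C$ denotes a finite constant that may change from line to line.

\emph{Step 1: the supply of strong signals.} We claim that there is $n_0$ such that, for all $n\geq n_0$, $\theta\ne j$ and $L\geq0$,
\begin{equation}
 F_j\big(E_n\cap\{f_j>e^Lf_\theta\}\big)\geq\exp\Big\{-\frac{(L+C)^2}{2h(j-\theta)^2}\Big\}.
 \label{eq:supply}
\end{equation}
Let $v\in\mathcal N_k$ attain $h(j-\theta)$. If $k\geq2$, (G3) gives $y$ with $\lim_t\rho(y+tv)\geq1-1/k>c$. The function $\rho$ is Lipschitz, since each $p_i$ has a bounded gradient. So there are $c'>c$, $\eta>0$ and $t_0\geq0$ such that $\rho\geq c'$ on the ball of radius $\eta$ around $y+tv$ for every $t\geq t_0$. Since $e_n\to0$, \eqref{eq:sandwich} places all these balls in $E_n$ for large $n$. If $k=1$, everyone buys for large $n$, and any $y$ and $\eta$ will do.

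On such a ball, $\log(f_j/f_\theta)\geq t\,h(j-\theta)-C$. Its probability under $F_j$ is at least $\exp\{-(t+C)^2/2\}$. Taking $t=t_0+(L+C+1)/h(j-\theta)$ proves \eqref{eq:supply}. We also take $n_0$ large enough that the fee equals $c$ from $n_0$ on.

\emph{Step 2: the upper bound on the error.} Let $s=1-\max_i\mu(i)>0$. For any action $a$, some $j\ne a$ has $\mu(j)\geq s/m$. Wherever $f_j>(2m/s)f_a$,
\[
 \ell(a;\mu,x)-\ell(j;\mu,x)=\mu(j)f_j(x)-\mu(a)f_a(x)\geq\frac{s}{2m}f_j(x).
\]
By \eqref{eq:supply}, for $n\geq n_0$,
\[
 G(\mu,E_n)\geq\chi(s):=\frac{s}{2m}\exp\Big\{-\frac{(\log(2m/s)+C)^2}{2\gamma^2}\Big\},
\]
and $\chi$ is increasing on $(0,1]$.

From $n_0$ on, the sets $E_n$ increase. Put $u_n=\E\,\Phi_{E_n}(\mu_n)\in[0,1]$. Lemma~\ref{lem:gain} gives
\[
 \E\,G(\mu_n,E_n)\leq u_n-u_{n+1}+\sum_i(D_{i,n+1}-D_{i,n}),
\]
so $\sum_{n\geq n_0}\E\,G(\mu_n,E_n)\leq m+1$. The variable $1-\max_i\mu_n(i)$ lies in $[0,1]$ and has mean $e_n$, so it is at least $e_n/2$ with probability at least $e_n/2$. Since $e_n$ is nonincreasing,
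\[
 (n-n_0)\,\frac{e_n}{2}\,\chi(e_n/2)\leq m+1 .
\]
Taking logarithms gives $\log(n-n_0)\leq(\log(1/e_n)+C)^2/(2\gamma^2)$. Therefore $\log(1/e_n)\geq\gamma b_n-C$.

\emph{Step 3: the growth of each log odds ratio.} Choose $\theta$ attaining the minimum in \eqref{eq:gamma}. For $j\ne\theta$ write $\gamma^j=h(j-\theta)$. Split these states into
\[
 J=\{j:\gamma^j=\gamma\},\qquad I=\{i:\gamma^i>\gamma\},
\]
where $J$ is nonempty. Work in state $\theta$, along a path on which $\mu_n(\theta)\to1$ and the conclusions of Lemma~\ref{lem:herd} hold. Constants may now depend on the path.

Up to null sets, $B_n$ is the union over $j\ne\theta$ of
\[
 B_n^j=E_n\cap\{f_j>e^{L_n^j}f_\theta\}.
\]
Every $L_n^j$ tends to infinity, so every $q_{i,n}$ tends to zero. Choose $n_1\geq n_0$ after which \eqref{eq:increment} holds, all $q_{i,n}\leq1/2$, and all $L_n^j\geq0$. For $n\geq n_1$,
\begin{equation}
 q_{j,n}-2q_{\theta,n}\leq L_{n+1}^j-L_n^j\leq2q_{j,n}\leq1 .
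 \label{eq:twosided}
\end{equation}
Set $\Lambda_n^j=L_n^j+2\sum_{l=n_1}^{n-1}q_{\theta,l}$. Then $L_n^j\leq\Lambda_n^j\leq L_n^j+C$ and $q_{j,n}\leq\Lambda_{n+1}^j-\Lambda_n^j\leq2$. Using \eqref{eq:supply} and the monotonicity of $\Lambda^j$,
\[
 \Lambda_n^j\geq\sum_{l=n_1}^{n-1}F_j(B_l^j)\geq(n-n_1)\exp\Big\{-\frac{(\Lambda_n^j+C)^2}{2(\gamma^j)^2}\Big\}.
\]
Taking logarithms yields $\Lambda_n^j\geq\gamma^jb_n-C$.

By the definition of $B_l^j$,
\[
 F_\theta(B_l^j)\leq e^{-L_l^j}F_j(B_l^j)\leq Ce^{-\Lambda_l^j}(\Lambda_{l+1}^j-\Lambda_l^j).
\]
The increments of $\Lambda^j$ are at most two, so comparison with the integral of $e^{-s}$ gives
\begin{equation}
 \sum_{l\geq n}F_\theta(B_l^j)\leq Ce^{-\Lambda_n^j}\leq Ce^{-\gamma^jb_n}.
 \label{eq:tail}
\end{equation}

\emph{Step 4: the lower bound on the error.} Fix $\varepsilon>0$ with $\gamma+\varepsilon<\gamma^i$ for all $i\in I$. Choose $\zeta>0$ with $(\gamma+\zeta)(1+\zeta)<\gamma+\varepsilon$. Every limiting direction of an unbounded sequence in $\{\rho\geq c\}$ belongs to $\mathcal N_k$. For $k=1$ this is trivial, and for $k\geq2$ it follows from (G2) and $c>1-1/(k-1)$. Hence, for $j\in J$,
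\[
 \log\frac{f_j(x)}{f_\theta(x)}\leq(\gamma+\zeta)|x|+C\quad\text{on }\{\rho\geq c\}\supset E_n .
\]
Let $U_n=\{x:|x|\leq(1+\zeta)b_n\}$. For large $n$,
\begin{equation}
 f_j\leq e^{(\gamma+\varepsilon)b_n}f_\theta\quad\text{on }E_n\cap U_n,\text{ for every }j\in J.
 \label{eq:cap}
\end{equation}
Define
\[
 \omega_n=\max_jF_j(U_n^c)+e^{(\gamma+\varepsilon)b_n}\sum_{i\in I}F_\theta(B_n^i).
\]
The first term is $n^{-(1+\zeta)^2+o(1)}$ and is summable. By \eqref{eq:tail}, the sum of the second term over $2^l\leq n<2^{l+1}$ is at most
\[
 C\sum_{i\in I}\exp\{(\gamma+\varepsilon)b_{2^{l+1}}-\gamma^ib_{2^l}\}.
\]
This is summable in $l$, because $b_{2^l}=\sqrt{2l\log2}$ and $\gamma^i>\gamma+\varepsilon$. Thus $\sum_n\omega_n<\infty$.

Let $Y_n=\min_{j\in J}L_n^j$, and take $n$ large. If $Y_n\geq(\gamma+\varepsilon)b_n$, then by \eqref{eq:cap} none of the sets $B_n^j$ with $j\in J$ meets $U_n$. Applying \eqref{eq:cap} to the sets $B_n^i\cap U_n$ with $i\in I$ then gives $F_j(B_n)\leq\omega_n$ for every $j\in J$. By \eqref{eq:twosided}, $Y_{n+1}\leq Y_n+2\omega_n/\underline D$. If instead $Y_n<(\gamma+\varepsilon)b_n$, then \eqref{eq:twosided} gives $Y_{n+1}\leq(\gamma+\varepsilon)b_n+1$. Since $b_n$ increases and $\omega_n$ is summable, the two cases imply
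\[
 Y_n\leq(\gamma+\varepsilon)b_n+C .
\]
Almost surely in state $\theta$, for all large $n$, we therefore have
\[
 1-\max_i\mu_n(i)\geq\mu_n(\theta)e^{-Y_n}\geq e^{-(\gamma+2\varepsilon)b_n}.
\]
The probability of this inequality in state $\theta$ tends to one. So $e_n\geq\frac12\pi_\theta e^{-(\gamma+2\varepsilon)b_n}$ for large $n$. Letting $\varepsilon\to0$ and using Step~2 proves \eqref{eq:rate}.
\end{proof}

To verify \eqref{eq:simplex}, note that $\mathcal N_k$ consists of the unit vectors in $\R^m$ whose coordinates sum to zero and whose largest coordinate is attained at least $k$ times. For the pair $(\theta,j)$ we maximize $\lambda(v_j-v_\theta)$. Let $T$ index $k$ of the largest coordinates. If $\theta\in T$, then $v_j-v_\theta\leq0$. Otherwise, the Cauchy--Schwarz inequality gives
\[
 v_j-v_\theta\leq\frac1k\sum_{i\in T}v_i-v_\theta\leq\sqrt{1+1/k}.
\]
Equality holds when $j\in T$ and $v$ is proportional to the vector equal to $1/k$ on $T$, to $-1$ at $\theta$, and to zero elsewhere.

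\subsection{Optimal tariffs}

\begin{proof}[Proof of Theorem~\ref{thm:provider}]
In both environments $c^*=\bar c$, and the signal has a positive density on a Euclidean space. The functions $p$ and $\rho$ are continuous, and $\inf\rho=0$. The distribution of $\rho(X)$ has no atoms. For the bundle, it is a sum of independent atomless variables. For identification, each level set of $\rho$ lies in a finite union of level sets of the nonconstant analytic functions $p_\theta$.

Let $R^M=R(c^M)>0$, and choose $\Delta>0$ with $R(c)\leq R^M-\Delta$ for every other $c\in\mathcal C$. Along an optimal tariff, put $R_n=c^MF(V_n\geq c^M)$. By Lemma~\ref{lem:value}, $R_n$ increases to some $R_\infty\leq R^M$. We first show that
\begin{equation}
 R_\infty>R^M-\Delta\quad\Longrightarrow\quad c_n=c^M\text{ for all large }n.
 \label{eq:settle}
\end{equation}
Under the premise, no period earns more than $R_\infty$. If $c_n\ne c^M$, normalized revenue from period $n$ on is at most $(1-\delta)(R^M-\Delta)+\delta R_\infty$, a constant strictly below $R_\infty$. Switching permanently to $c^M$ in period $n$ earns at least $R_n$, which exceeds this constant for large $n$. This proves \eqref{eq:settle}.

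(b) Suppose learning is complete. Then $V_n\to\rho$ uniformly, and the absence of atoms gives $R_\infty=R^M$. By \eqref{eq:settle}, the fee eventually equals $c^M>\bar c$. This contradicts Theorem~\ref{thm:critical}(c).

(a) Put $t=(c^*-c^M)/(2K)$ and
\[
 \beta=c^MF\big(\{x:c^M\leq\rho(x)<c^M+t\,\underline r\min_\theta p_\theta(x)\}\big).
\]
The open set $\{\rho>c^M\}$ is neither empty nor the whole space, so it has a boundary point, where $\rho=c^M$. Its points near that boundary point satisfy both inequalities above. Hence $\beta>0$. If $e_n\geq t$ for every $n$, the lower bound in \eqref{eq:sandwich} gives $R_\infty\leq R^M-\beta$.

A free trial of length $N$ followed by the fee $c^M$ earns at least $\delta^Nc^MF(\rho\geq c^M+Ke_N^0)$, where $e_N^0\to0$ is the error under free access. For some $N$ and all $\delta$ close enough to one, this exceeds $R^M-\min\{\Delta,\beta\}$. An optimal tariff must then earn more than $R^M-\min\{\Delta,\beta\}$ in some period. That period's fee must be $c^M$, so $R_\infty>R^M-\min\{\Delta,\beta\}$.

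It follows that $e_{N'}<t$ for some $N'$, and hence $\kappa(V_{N'})\geq c^*-Kt>c^M$. By \eqref{eq:settle}, the fee eventually equals $c^M$. Theorem~\ref{thm:critical}(a) gives complete learning.
\end{proof}

\end{document}
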